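# A Short Convergence Proof for the Monotone Power Flow Solver in Direct Current Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** A direct current (DC) network with constant-power devices may have several power flow (PF) solutions, of which the one with the highest voltages is usually sought. Taheri and Kekatos proved that a fixed-point iteration on squared voltages finds this solution in meshed networks with ZIP loads, under two per-bus conditions. This note proves their theorem in a few lines. Up to constants, each entry of the iteration mapping is a voltage times a current, so monotonicity comes down to the sign of that current. This sign check replaces the incremental estimates of the original proof, and no fixed-point theorem is invoked. The same observation gives the exact condition for monotonicity. It also shows that networks of loads and constant-voltage generators need no bound on their constant-current demand.

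**Index Terms—** DC power flow, high-voltage solution, monotone iterations, ZIP loads.

## I. Introduction

The steady state of a DC network is found by solving its PF equations. These are linear for constant-conductance and constant-current loads, but become quadratic once constant-power devices are present. A solver should therefore come with a guarantee that it converges, and with a description of the solution it returns.

One family of guarantees rests on contraction. It covers the Z-bus method in AC feeders [1], [2] and in DC grids [3], [4], and it identifies a solution that is unique within a prescribed region.

A second family rests on order, and goes back to the fixed-point results of Tarski and Kantorovich [5], [6]. Dvijotham, Mallada, and Simpson-Porco [7] used these results to show that a squared-voltage iteration reaches the high-voltage solution of radial AC networks with a uniform resistance-to-reactance ratio. For DC networks, increasing fractional mappings are studied in [8], [9], a monotone differential equation in [10], and the relation between high-voltage and stable solutions in [11]. The DC results of [8]–[11] concern procedures other than the one treated here.

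Taheri and Kekatos [4] carried the iteration of [7] over to meshed DC networks with ZIP loads. The obstacle is that a constant-current load contributes a decreasing term to the mapping, which is then no longer monotone term by term. Their proof perturbs one coordinate at a time, bounds the increasing and decreasing terms separately through concavity, and balances the two worst-case estimates [4, Th. 1]. Convergence to the high-voltage solution [4, Th. 2] then follows from a fixed-point theorem quoted from [7]. We know of no other proof of this result, which we take as the main theorem of [4]. The Z-bus and energy function analyses of [4] are independent of it and are not revisited.

After Section II sets up the model, Section III makes two contributions:

*c1)* It proves [4, Ths. 1 and 2] without estimating any increment. The increasing and decreasing terms share the factor $v_n$, and once it is pulled out only a sign remains to be checked.

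*c2)* It draws two refinements from the same factorization: a necessary and sufficient condition for monotonicity, and convergence in some cases where monotonicity fails.

Section IV examines the hypotheses on small networks. The iteration and its starting point are those of [4]. The final step of the proof, in which decreasing iterates are trapped above a solution, is the classical one [6], [7] and is written out in full. What is new is the treatment of monotonicity.

As to notation, vectors are set in boldface, $\mathbf 1$ is the vector of ones, and vectors are compared entry by entry. A mapping is *monotone* in a set if it preserves this order there.

## II. DC Power System Modeling

We use the model of [4]. The finite set of buses $\mathcal N^+$ is split into the constant-voltage buses $\mathcal V$ and the remaining buses $\mathcal P$. Buses $n$ and $m$ are joined by a conductance $g_{nm}\ge0$, with $g_{nn}=0$ and $g_n:=\sum_{m\in\mathcal N^+}g_{nm}>0$. The topology is otherwise arbitrary.

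Bus $n\in\mathcal P$ has voltage $v_n>0$. It hosts a conductance $g_n^o\ge0$, a current demand $i_n^o\ge0$, and a power demand $p_n^o$, which is negative for generation. Its current balance reads

$$
\sum_{m\in\mathcal N^+}g_{nm}(v_m-v_n)=g_n^ov_n+i_n^o+\frac{p_n^o}{v_n}.
$$

Set $c_n:=g_n+g_n^o$ and $k_n:=\sum_{m\in\mathcal V}g_{nm}v_m-i_n^o$, and collect the squared voltages $u_n:=v_n^2$ for $n\in\mathcal P$ in $\mathbf u$. Multiplying the balance by $v_n$ turns it into $\mathbf u=\mathbf f(\mathbf u)$, where

$$
f_n(\mathbf u):=\frac1{c_n}\Big(\sum_{m\in\mathcal P}g_{nm}\sqrt{u_nu_m}+k_n\sqrt{u_n}-p_n^o\Big). \tag{1}
$$

The PF solutions are thus the positive fixed points of $\mathbf f$. Given limits $0<\underline u<\overline u$, they are sought in

$$
\mathcal U:=\{\mathbf u:\ \underline{\mathbf u}\le\mathbf u\le\overline{\mathbf u}\},\qquad \underline{\mathbf u}:=\underline u\,\mathbf 1,\quad \overline{\mathbf u}:=\overline u\,\mathbf 1.
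$$

Throughout, the fixed voltages obey the same limits:

$$
\sqrt{\underline u}\le v_m\le\sqrt{\overline u},\qquad m\in\mathcal V. \tag{2}
$$

This assumption is implicit in the statements of [4], whose Appendix A uses both inequalities. Section IV shows that it cannot be omitted from those statements.

## III. Monotone Mapping

The solver of [4] is the iteration

$$
\mathbf u^{t+1}:=\mathbf f(\mathbf u^t),\qquad \mathbf u^0:=\overline{\mathbf u}. \tag{3}
$$

To analyze it, consider the current that would flow from bus $n$ to ground if that bus were short-circuited, with its constant-current demand and all other voltages held fixed:

$$
s_n(\mathbf u):=\sum_{m\in\mathcal N^+}g_{nm}v_m-i_n^o=\sum_{m\in\mathcal P}g_{nm}\sqrt{u_m}+k_n. \tag{4}
$$

This current is non-decreasing in $\mathbf u$, and (1) can be written as

$$
c_nf_n(\mathbf u)=\sqrt{u_n}\;s_n(\mathbf u)-p_n^o. \tag{5}
$$

Both factors of the product are non-decreasing, and the first is positive. Only the sign of the second is in question.

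**Theorem 1.** *The mapping $\mathbf f$ is monotone in $\mathcal U$ if and only if $s_n(\underline{\mathbf u})\ge0$ for every $n\in\mathcal P$, that is,*

$$
i_n^o\le\sum_{m\in\mathcal V}g_{nm}v_m+\sqrt{\underline u}\sum_{m\in\mathcal P}g_{nm}. \tag{6}
$$

*In particular, it is monotone under the condition of [4, Th. 1]:*

$$
i_n^o\le\frac{\underline u}{\sqrt{2\overline u-\underline u}}\,g_n\quad\text{for every } n\in\mathcal P \text{ with } k_n<0. \tag{7}
$$

Theorem 1 is proved in Appendix A. Condition (6) does not involve $\overline u$. For voltage limits of $\pm10\%$ per unit, it admits every $i_n^o\le0.9\,g_n$, while the bound in (7) is about $0.64\,g_n$. We now turn to the limit of the iterates.

**Definition 1.** A PF solution $\mathbf u_{\rm hv}\in\mathcal U$ is the *high-voltage solution* if $\mathbf u_{\rm hv}\ge\mathbf w$ for every PF solution $\mathbf w\in\mathcal U$.

**Theorem 2.** *Suppose that $\mathcal U$ contains a PF solution, that either (6) or (7) holds, and that*

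$$
\overline u\,g_n^o+\sqrt{\overline u}\,i_n^o+p_n^o\ge0\quad\text{for every } n\in\mathcal P. \tag{8}
$$

*Then $\mathbf u_{\rm hv}$ exists, and the iterates (3) stay in $\mathcal U$ and decrease to it.*

With (7) as the hypothesis, this contains [4, Th. 2]. Its proof is also in Appendix A. Each condition has one role: (6) or (7) makes $s_n$ non-negative, and (8) makes the first step go down.

The iterates never fall below a solution, so the sign of $s_n$ matters only above that solution. At a solution, the sign can be read off the PF equations. This gives the next result, proved in Appendix B.

**Theorem 3.** *The conclusion of Theorem 2 holds whenever (8) holds and some PF solution $\mathbf w\in\mathcal U$ satisfies*

$$
c_nw_n+p_n^o\ge0\quad\text{for every } n\in\mathcal P. \tag{9}
$$

Condition (9) can be verified without knowing $\mathbf w$, since it holds at any bus with $p_n^o\ge-c_n\underline u$. In particular, if there is no constant-power generation, then (8) and (9) are both automatic. In that case the solver finds $\mathbf u_{\rm hv}$ whenever $\mathcal U$ contains a solution, with no restriction on the currents $i_n^o$.

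## IV. Examples

In all cases $\mathcal V=\{0\}$, and any load component not mentioned is zero. Cases *a)*–*c)* use two buses with $g_{01}=1$, $\sqrt{\underline u}=0.9$, and $\sqrt{\overline u}=1.1$.

*a) The upper limit in (2) is needed for convergence to $\mathbf u_{\rm hv}$.* Take $v_0=3$ and $p_1^o=2$. Then (7) and (8) hold, and $f(u)=3\sqrt u-2$ has the fixed points $1\in\mathcal U$ and $4\notin\mathcal U$. Since $f$ is increasing and $f(u)>u$ on $(1,4)$, the iterates rise from $1.21$ to $4$.

*b) The lower limit in (2) is needed for (7) to give monotonicity.* Take $v_0=0.5$ and $i_1^o=0.6$. Then (7) holds, but $f(u)=-0.1\sqrt u$ is decreasing.

*c) Condition (9) cannot be dropped.* Take $v_0=1$, $i_1^o=4$, and $p_1^o=-4$. Then (2) and (8) hold, and the only fixed point of $f(u)=4-3\sqrt u$ is $1\in\mathcal U$. The iterates never equal $1$, because $f$ is injective. They cannot converge to it either, because $f'(1)=-3/2$.

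*d) Convergence without monotonicity in $\mathcal U$.* Take the line $0$–$1$–$2$ with $g_{01}=5$, $g_{12}=1$, $v_0=1$, and $i_2^o=0.5$. Let $\sqrt{\underline u}=0.2$ and $\sqrt{\overline u}=1$. Condition (6) fails at bus 2. Still, $(v_1,v_2)=(0.9,0.4)$ is a PF solution within the limits, so Theorem 3 applies.

## V. Conclusions

The convergence theorem of Taheri and Kekatos follows from writing the iteration mapping in terms of a voltage times a short-circuit current. Where this current is non-negative the mapping preserves order, and one induction finishes the proof. The sign of the same current decides exactly when the mapping is monotone. At buses without constant-power generation, the current is automatically non-negative at and above any PF solution.

## Appendix A

*Proof of Theorem 1.* Under (6), we have $s_n(\mathbf u)\ge s_n(\underline{\mathbf u})\ge0$ in $\mathcal U$. The product in (5) then has two non-negative, non-decreasing factors, so $\mathbf f$ is monotone.

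Condition (7) implies (6). Indeed, if $k_n\ge0$, then $s_n\ge0$ by (4). If $k_n<0$, then (7) and $2\overline u-\underline u\ge\underline u$ give $i_n^o\le\sqrt{\underline u}\,g_n$, which yields (6) by (2).

For the necessity of (6), which is not used below, suppose $s_n(\underline{\mathbf u})<0$. Start at $\underline{\mathbf u}$ and raise $u_n$ alone. Since $g_{nn}=0$, the current $s_n$ does not change, and so $f_n$ strictly decreases by (5). ∎

*Proof of Theorem 2.* By (2) and (4), we have $s_n(\overline{\mathbf u})\le\sqrt{\overline u}\,g_n-i_n^o$. Then (5) and (8) give

$$
c_nf_n(\overline{\mathbf u})\le\overline u\,g_n-\sqrt{\overline u}\,i_n^o-p_n^o\le c_n\overline u,
$$

that is, $\mathbf f(\overline{\mathbf u})\le\overline{\mathbf u}$. Let $\mathbf w\in\mathcal U$ be any PF solution. We claim that for all $t\ge0$,

$$
\mathbf w\le\mathbf u^{t+1}\le\mathbf u^t\le\overline{\mathbf u}. \tag{10}
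$$

For $t=0$, monotonicity gives $\mathbf w=\mathbf f(\mathbf w)\le\mathbf f(\overline{\mathbf u})\le\overline{\mathbf u}$. If (10) holds for $t$, its vectors lie in $\mathcal U$, and applying $\mathbf f$ gives $\mathbf w\le\mathbf u^{t+2}\le\mathbf u^{t+1}$. This proves the claim.

The iterates therefore decrease to a limit $\mathbf u^*\in\mathcal U$ with $\mathbf u^*\ge\mathbf w$, and $\mathbf u^*=\mathbf f(\mathbf u^*)$ by continuity. Since the iterates do not depend on the choice of $\mathbf w$, the limit is $\mathbf u_{\rm hv}$. ∎

## Appendix B

*Proof of Theorem 3.* By (5) and (9), we have $\sqrt{w_n}\,s_n(\mathbf w)=c_nw_n+p_n^o\ge0$. Hence $s_n(\mathbf u)\ge0$ for all $\mathbf u\ge\mathbf w$. For such a $\mathbf u$ and any $\mathbf 0\le\mathbf u'\le\mathbf u$,

$$
\sqrt{u_n'}\,s_n(\mathbf u')\le\sqrt{u_n'}\,s_n(\mathbf u)\le\sqrt{u_n}\,s_n(\mathbf u),
$$

and so $\mathbf f(\mathbf u')\le\mathbf f(\mathbf u)$.

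The proof of (10) applies monotonicity only to pairs whose larger vector is at least $\mathbf w$, so it remains valid for this $\mathbf w$. The iterates thus decrease to a PF solution $\mathbf u^*\in\mathcal U$.

Let $\mathbf z\in\mathcal U$ be any PF solution. Then $\mathbf z\le\mathbf u^0$. Because $\mathbf u^t\ge\mathbf w$, the inequality $\mathbf z\le\mathbf u^t$ implies $\mathbf z=\mathbf f(\mathbf z)\le\mathbf f(\mathbf u^t)=\mathbf u^{t+1}$. It follows that $\mathbf z\le\mathbf u^*$. ∎
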